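\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\wh}{\widehat}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KLD}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\Lip}{\mathrm{Lip}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Optimal Concentration Rate of Neural Posterior Estimation, With and Without Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural posterior estimation (NPE) fits a conditional density to $N$ simulations from the prior predictive. Existing guarantees obtain posterior concentration from the accuracy of this density estimate. We determine the optimal concentration rate and show that, in general, it cannot be reached by that route. Suppose there are $d$ parameters, the summaries converge at rate $\nu_n$ and have a $\beta$-smooth mean, and the parameter values that match the data form a set of codimension $r\le d$. The minimax rate is then
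\[
\nu_n^{-1}+N^{-1/r-(\beta-1)/d}.
\]
NPE attains it up to logarithms when a gate is added to the network, and attains it exactly when the training pairs are suitably augmented. The augmented NPE reproduces posterior probabilities and credible intervals once $N$ is of larger order than $\nu_n^{rd/\{d+r(\beta-1)\}}$, and no method succeeds with a smaller order. If $r<d$ and $\beta>1$, this budget is polynomially smaller than that of rejection ABC. It is also polynomially smaller than the budget $\nu_n^{d/\beta}$ that, as we prove, every consistent estimator of the posterior density requires.
\end{abstract}

\section{Introduction}

Neural posterior estimation (NPE) conducts Bayesian inference for a simulator by fitting a conditional density to $N$ pairs of parameters and summary statistics drawn from the prior predictive \citep{pm16}. Each pair costs one simulated dataset. It is therefore important to know how large $N$ must be, relative to the sample size $n$, before the fitted density can stand in for the posterior.

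Let there be $d$ parameters and $k$ summaries, and let the summaries converge at rate $\nu_n$. In a regular identified model, rejection approximate Bayesian computation (ABC) needs about $\nu_n^d$ simulations \citep{fmrr18}. For NPE, the main theorem of \citet{fkdw24}, hereafter FKDW, gives the concentration rate $\epsilon_n+\gamma_N$, where $\nu_n\epsilon_n\to\infty$ and $\gamma_N^2$ is an assumed bound on the Kullback--Leibler error of the trained network. They take $\gamma_N$ to be the density estimation rate $N^{-\beta/(2\beta+d+k)}$, up to logarithms, and arrive at the budget $\nu_n^{2+(d+k)/\beta}$.

Several results have appeared since. \citet{rhe25} analyze the risk of neural point estimators. \citet{lt26} and \citet{zpsk26} allow learned summaries, and derive sufficient budgets from bounds on the posterior error averaged over the prior predictive. \citet{ws26} prove consistency with random summaries in identified models, along an unspecified sequence of budgets. Many simulators, however, have far more parameters than the data can resolve \citep{gut07}. Likelihood-free inference in such models is studied by \citet{alv23} and \citet{frt26}, but we know of no result giving the best possible dependence on $N$. We make three contributions to this problem.

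Our first contribution is a faster concentration rate, which is derived from conditions on the simulator. Suppose the mean of the summaries has smoothness $\beta\ge1$ and the identified set has codimension $r\le d$, so that $r=d$ corresponds to point identification. We replace $\gamma_N$ by $N^{-a}$, where
\begin{equation}\label{eq:a}
a=\frac1r+\frac{\beta-1}{d}.
\end{equation}
The number of summaries does not appear in $a$, and $a\ge1/r$ however large $d$ is. Theorem \ref{thm:gate} gives this rate, up to logarithms, for the usual NPE criterion and any architecture to which a gate has been added. Theorem \ref{thm:main} removes the logarithms and allows polynomial tails, by augmenting the training pairs.

Our second contribution concerns uncertainty quantification. As soon as $N/\nu_n^{1/a}\to\infty$, the augmented NPE gives asymptotically correct posterior probabilities and credible intervals, whether or not the posterior is asymptotically Gaussian (Theorem \ref{thm:cal} and Corollary \ref{cor:budget}).

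Our last contribution is a pair of lower bounds. No method based on $N$ prior predictive draws improves on $\nu_n^{-1}+N^{-a}$ (Theorem \ref{thm:lower}). Moreover, none estimates the posterior density consistently when $N=o(\nu_n^{d/\beta})$ (Theorem \ref{thm:tv}). If $r<d$ and $\beta>1$, there is thus a polynomial range of budgets in which inference is correct although every estimator has diverging worst-case Kullback--Leibler error. No improvement of $\gamma_N$ in FKDW's theorem could reach this range.

Our constructions borrow several ideas. Moving simulations along a fitted regression goes back to \citet{hbg96} in conditional density estimation and to \citet{bzb02} in ABC; \citet{lf18} give its asymptotics in identified models. \citet{mw15} move each simulation onto the observed summary, using further calls to the simulator. Training on perturbed points is the vicinal risk minimization of \citet{cwbv00}, and \citet{zlt26} study surrogate-based augmentation of NPE empirically. When $r=d$, the term $N^{-a}=N^{-\beta/d}$ is the classical rate for recovering a function from exact values (see \citealp{kns22}). To our knowledge, the exponent \eqref{eq:a} for $r<d$, its optimality, and the separation from density estimation are new.

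Section \ref{sec:motiv} explains the exponent in an example, and Section \ref{sec:setup} sets out the algorithms. Section \ref{sec:npe} contains the guarantees. Section \ref{sec:choice} turns them into requirements on $N$ and gives the lower bounds. Section \ref{sec:disc} discusses what remains open, and the proofs are in the appendices.

\section{Motivating Example}\label{sec:motiv}

Let $y_1,\dots,y_n$ be independent $N\{b(\theta),I_3\}$ vectors, summarized by their mean. The map $b:[0,1]^{12}\to\R^3$ is known only through the simulator. It has five bounded derivatives and a Jacobian of rank three. The posterior then lies in a tube of width $n^{-1/2}$ around a nine-dimensional surface. The following calculations are heuristic, and the later sections make them precise.

Rejection ABC waits for a prior draw to land in the tube, which takes about $n^{3/2}$ draws. Alternatively, one can estimate $b$ everywhere. The error is at least of order $N^{-5/12}$, and this falls below the width of the tube only when $N$ exceeds $n^{6/5}$.

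The two approaches can be combined. Some of the $N$ draws lie within about $N^{-1/3}$ of the surface, and at those draws $b$ has been observed with error $n^{-1/2}$. To carry such a draw to the surface we need only the derivative of $b$, whose estimate has bias $N^{-4/12}$. The distance and the bias multiply, giving an error of $N^{-2/3}$. Hence about $n^{3/4}$ simulations should suffice.

This locates the tube only on scattered patches, and so does not produce a good density estimate. The patches are randomly placed, however, and can represent the posterior as a Monte Carlo sample does.

\section{Setup: Neural Posterior Estimation}\label{sec:setup}

The parameter space is $\Theta=[0,1]^d$, and the prior $P$ has density $p$. Simulated summaries $S\in\R^k$ have law $G_n(\cdot\mid\theta)$ and mean $b_n(\theta)$. The observed summary $S_n$ has law $F_0^{(n)}$ and is independent of the simulations. The target is the partial posterior $\Pi(\cdot\mid S_n)$, where $\Pi(\cdot\mid s)$ is the conditional law of $\theta$ given $S=s$. We often write $b$ and $\nu$ for $b_n$ and $\nu_n$.

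Given independent pairs $(\theta^i,S^i)\sim P(\dt\theta)G_n(\dt s\mid\theta)$, one-shot NPE minimizes
\begin{equation}\label{eq:npe}
\mathcal L_N(q)=-\frac1N\sum_{i=1}^N\log q(\theta^i\mid S^i)
\end{equation}
over a class $\mathcal Q$ of conditional densities, and evaluates the result at $S_n$. We study two versions. The first keeps \eqref{eq:npe} and makes a particular choice of $\mathcal Q$. The second leaves $\mathcal Q$ free and perturbs the training pairs. Neither uses $S_n$ in training, so both are amortized.

Throughout, $\|\cdot\|$ is the maximum norm. A dyadic number is one of $1,1/2,1/4,\dots$, and for $0<x\le1$ we write $\langle x\rangle$ for the smallest dyadic number not below $x$. For dyadic $\delta$, let $\mathcal A_\delta$ be the regular partition of $\Theta$ into cubes of side $\delta$, which we call cells.

\begin{algo}[Augmented training]\label{alg:aug}
The inputs are dyadic numbers $\delta\le h$ and a tolerance $\epsilon>0$.
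\begin{enumerate}
\item Simulate $N$ pilot pairs. Compute from them the local polynomial regression $\wh b$ of $S$ on $\theta$ with bandwidth $h$, as specified in Section \ref{sec:defs}.
\item Simulate $N$ further pairs $(\theta^i,S^i)$. Let $A_i\in\mathcal A_\delta$ be the cell containing $\theta^i$, and put
\[
\wh b_i(\theta)=S^i+\wh b(\theta)-\wh b(\theta^i),\qquad\theta\in A_i.
\]
\item To form an augmented pair, draw $i$ uniformly, draw $\tilde\theta\sim P(\cdot\mid A_i)$, and set $\tilde S=\wh b_i(\tilde\theta)+\epsilon U$, with $U$ uniform on $[-1,1]^k$.
\item Train $q$ on a stream of augmented pairs, with loss $-\log q(\tilde\theta\mid\tilde S)$.
\end{enumerate}
\end{algo}

The algorithm calls the simulator $2N$ times, however many augmented pairs are drawn. The factor two has no effect on any rate.

\section{Neural Posterior Estimation}\label{sec:npe}

\subsection{Definitions and preliminaries}\label{sec:defs}

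Let $\TV(Q,Q')=\sup_B|Q(B)-Q'(B)|$, and let $\KL$ denote the Kullback--Leibler divergence. We use two standard inequalities \citep[Section 2.4]{tsy09}.

\begin{lemma}[Pinsker; Bretagnolle--Huber]\label{lem:pinsker}
For probability measures $Q$ and $Q'$,
\[
\TV(Q,Q')^2\le\tfrac12\KL(Q\|Q'),\qquad 1-\TV(Q,Q')\ge\tfrac12e^{-\KL(Q\|Q')}.
\]
\end{lemma}

For $\beta\ge1$ put $\ell=\lceil\beta\rceil-1$. The H\"older norm $\|f\|_\beta$ is the smallest number that bounds all partial derivatives of $f$ of orders $0,\dots,\ell$, as well as the $(\beta-\ell)$-H\"older constants of those of order $\ell$.

\begin{defn}[Gated NPE]\label{def:gate}
Let $\mathcal Q_0$ be any nonempty class of strictly positive conditional densities on $\Theta$, and let $\mathcal F$ be a class of continuous maps $\Theta\to\R^k$. The gated class $\mathcal Q$ consists of
\[
q(\theta\mid s)\propto q_0(\theta\mid s)\,1\{\theta\in D\}\,1\{\|s-f(\theta)\|<\epsilon\},
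\]
where $q_0\in\mathcal Q_0$, $f\in\mathcal F$, and $D$ is a union of cells of $\mathcal A_\delta$. The loss \eqref{eq:npe} is $+\infty$ if some training pair makes an indicator zero. A gated NPE is any member of $\mathcal Q$ with finite loss in which every cell of $D$ contains some $\theta^i$. If the normalizing constant is zero at $s=S_n$, the tolerance is doubled, for that evaluation, until it is positive.
\end{defn}

\begin{remark}
Removing an empty cell from $D$ cannot increase \eqref{eq:npe}. Hence every exact or approximate minimizer of \eqref{eq:npe} over $\mathcal Q$ is a gated NPE once its empty cells are removed. The class $\mathcal Q$ does not depend on the simulations.
\end{remark}

We next specify the regression in Algorithm \ref{alg:aug}. Fix an $L^2([0,1]^d)$-orthonormal basis of the polynomials of degree at most $\ell$, with first element $1$. For a dyadic cell $H$ of side $t$, let $X_H(\theta)$ be this vector of polynomials composed with the shift and dilation taking $H$ to the unit cube. Put
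\[
\Gamma_H=\frac1{Nt^d}\sum_{\text{pilot }\theta\in H}X_H(\theta)X_H(\theta)^\top .
\]
Call $H$ stable if the eigenvalues of $\Gamma_H$ lie in $[1/(2C_0),2C_0]$, where $1/C_0\le p\le C_0$. On each cell of $\mathcal A_h$, let $\wh b$ be the least squares polynomial of degree $\ell$ fitted on the smallest stable dyadic cell that contains it. If there is no such cell, let $\wh b=0$ there.

Given the simulations, an augmented pair has density
\begin{equation}\label{eq:jhat}
\wh\jmath(\theta,s)=\frac1N\sum_{i=1}^N\varphi_i(\theta,s),\qquad
\varphi_i(\theta,s)=\frac{p(\theta)1\{\theta\in A_i\}}{P(A_i)}\cdot\frac{1\{\|\wh b_i(\theta)-s\|\le\epsilon\}}{(2\epsilon)^k}.
\end{equation}
Write $\wh J(B,s)=\int_B\wh\jmath(\theta,s)\dt\theta$. Among all conditional densities, the training loss $-\iint\wh\jmath\log q$ is minimized by the density of
\[
Q_N^\star(B\mid s)=\wh J(B,s)/\wh J(\Theta,s).
\]
We set $Q_N^\star(\cdot\mid s)=P$ where the denominator is zero.

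\begin{defn}[Augmented NPE]\label{def:aug}
An augmented NPE with training tolerance $\Delta$ is any $\wh Q_N$ whose training loss is within $\Delta$ of this minimum, that is,
\begin{equation}\label{eq:Delta}
\int\wh J(\Theta,s)\,\KL\{Q_N^\star(\cdot\mid s)\|\wh Q_N(\cdot\mid s)\}\dt s\le\Delta.
\end{equation}
\end{defn}

\begin{remark}
Condition \eqref{eq:Delta} involves only known quantities, and makes no reference to the true posterior. The explicit estimator $Q_N^\star$ satisfies it with $\Delta=0$. A large enough softmax network satisfies it for any $\Delta>0$, with no further simulations (Appendix \ref{app:details}).
\end{remark}

\subsection{Concentration guarantees for NPE}

Expectations over the simulations, over $S_n$, and over both are written $\E^{(N)}$, $\E_0^{(n)}$ and $\E_0^{(N,n)}$. Limits are taken as $n\to\infty$ with $N=N_n\to\infty$. The numbers $d,k,\beta,r,\alpha,\kappa,C_1$ and $C_0\ge1$ are fixed, and the generic constant $C$ depends only on them. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. All else, including $b_0$ below, may vary with $n$.

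\begin{assumption}\label{ass:obs}
For some $b_0\in\R^k$ and $1\le\nu_n\to\infty$, we have $\nu_n(S_n-b_0)=O_p(1)$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
The prior satisfies $1/C_0\le p\le C_0$, and $\|b_n\|_\beta\le C_0$ for some $\beta\ge1$.
\end{assumption}

The parameter values that match the data to within $t$, and their prior mass, are
\[
\Theta(t)=\{\theta\in\Theta:\|b_n(\theta)-b_0\|\le t\},\qquad v(t)=P\{\Theta(t)\}.
\]

\begin{assumption}\label{ass:box}
For some $r\in(0,d]$ and every dyadic $\delta$, the set $\Theta(1/\nu_n)$ meets at least $\delta^{r-d}/C_0$ cells of $\mathcal A_\delta$.
\end{assumption}

\begin{remark}
With $r=d$, Assumption \ref{ass:box} says only that $\Theta(1/\nu_n)$ is nonempty, which is compatibility in the sense of \citet{mprr14}. It holds with a smaller $r$ if this set contains a fixed surface of dimension $d-r$. No rank condition is imposed, and $r$ need not be an integer.
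\end{remark}

\begin{theorem}\label{thm:gate}
Let Assumptions \ref{ass:obs}--\ref{ass:box} hold. Take $\delta=\langle(\log N/N)^{1/r}\rangle$ and $\epsilon=\epsilon_n$, where
\[
\nu_n\epsilon_n\to\infty,\qquad N\sup_\theta G_n\{\|S-b_n(\theta)\|>\epsilon_n/2\mid\theta\}\to0.
\]
Suppose that $\|f\|_\beta\le C_1$ for all $f\in\mathcal F$, and that some $f\in\mathcal F$ is uniformly within $\epsilon_n/4$ of $b_n$. Then, with probability tending to one, gated NPEs exist and every one of them satisfies
\[
\wh Q_N\left[\|b_n(\theta)-b_0\|>C\left\{\epsilon_n+(\log N/N)^a\right\}\;\middle|\;S_n\right]=0,
\]
where $a$ is given by \eqref{eq:a}.
\end{theorem}

\begin{remark}
The conditions on $\mathcal F$ hold for the $\tanh$ networks of any sufficiently large width whose H\"older norm is at most a suitable $C_1$ (Appendix \ref{app:details}). If $\nu_n\{S-b_n(\theta)\}$ has uniformly exponential tails and $N$ is polynomial in $n$, then $\epsilon_n$ can be a multiple of $\log(n)/\nu_n$, the rate targeted by FKDW. The concentration comes entirely from the gate, which is why nothing is required of $\mathcal Q_0$.
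\end{remark}

To remove the logarithms and allow heavy tails, we use moments together with a prior mass condition.

\begin{assumption}\label{ass:mom}
For some $\alpha\ge2$ and all $\theta$, $\int\|\nu_n\{s-b_n(\theta)\}\|^\alpha G_n(\dt s\mid\theta)\le C_0$.
\end{assumption}

\begin{assumption}\label{ass:mass}
There are $\kappa\in(0,\alpha)$ and $r\in(0,d]$ such that, for all $t\ge1/\nu_n$, $x\ge1$, dyadic $\delta$ and $A\in\mathcal A_\delta$,
\[
0<v(xt)\le C_0x^\kappa v(t),\qquad P\{\Theta(t)\cap A\}\le C_0\delta^{d-r}v(t).
\]
\end{assumption}

\begin{remark}
The first condition is a prior mass ratio of the type used by \citet{ggv00}. The second says that the mass of $\Theta(t)$ is spread over $d-r$ dimensions. It is automatic when $r=d$, and summing it over cells gives Assumption \ref{ass:box}. Both hold, with $\kappa=r$, if the Jacobian of $b$ has constant rank $r$ near an identified set that meets the interior of $\Theta$. Appendix \ref{app:details} proves this and gives a singular example.
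\end{remark}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:obs}, \ref{ass:smooth}, \ref{ass:mom} and \ref{ass:mass} hold. If $Nh^d\ge1$ and $\epsilon\ge4/\nu_n$, then
\begin{equation}\label{eq:main}
\begin{split}
&\E_0^{(N,n)}Q_N^\star\left[\|b_n(\theta)-b_0\|>2\epsilon\mid S_n\right]\\
&\qquad\le F_0^{(n)}\left(\|S_n-b_0\|>\epsilon/4\right)+\frac C{N\delta^r}+C\left(\frac{\nu_n^{-1}+\delta h^{\beta-1}}\epsilon\right)^\alpha .
\end{split}
\end{equation}
In particular, let $M_n\to\infty$, and choose $m\to\infty$ with $m\le N$ and $m^a=o(M_n)$. With $h=\langle(m/N)^{1/d}\rangle$, $\delta=\langle(m/N)^{1/r}\rangle$ and $\epsilon=M_n(\nu_n^{-1}+N^{-a})/2$,
\[
\E_0^{(N,n)}Q_N^\star\left[\|b_n(\theta)-b_0\|>M_n(\nu_n^{-1}+N^{-a})\mid S_n\right]=o(1).
\]
If $S_n$ has a density bounded by $C_0\nu_n^k$, then \eqref{eq:main} holds for every augmented NPE after $C\{(\nu_n\epsilon)^k\nu_n^\kappa\Delta\}^{1/2}$ is added to its right side.
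\end{theorem}

\begin{remark}\label{rem:compare}
This is the conclusion of FKDW's Theorem 1 for norm loss, with $N^{-a}$ in place of $\gamma_N$. The hypotheses are not nested. We require a bounded parameter space, uniform moments and a smooth mean. Our $\beta$ is the smoothness of that mean, whereas theirs is the smoothness of the posterior density. We need no central limit theorem, and the bound for $Q_N^\star$ allows discrete summaries.

We also dispense with their Assumptions 4--6. Their Assumption 4 asks the prior mass outside a shrinking ball to vanish, which excludes a fixed prior density. Their Assumption 5 is the accuracy of the trained network. Their Assumption 6 makes $s\mapsto\Pi(\cdot\mid s)$ Lipschitz in total variation with a constant that the proof treats as bounded, although in the normal location model this constant has order $\nu_n$.
\end{remark}

\subsection{Uncertainty quantification}

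Concentration alone does not give correct posterior probabilities. For these we need regularity of the standardized summaries and a stronger form of compatibility.

\begin{assumption}\label{ass:cal}
(i) Under $G_n(\cdot\mid\theta)$, the vector $\nu_n\{S-b_n(\theta)\}$ has a density $g_n^\circ(\cdot\mid\theta)$. The modulus
\[
\varpi_n(x)=\sup_{\|\theta-\theta'\|\le x,\ \|z\|\le x}\int|g_n^\circ(y-z\mid\theta')-g_n^\circ(y\mid\theta)|\dt y
\]
satisfies $\varpi_n(x_n)\to0$ whenever $x_n\to0$.

(ii) Let $\bar G_n=v(1/\nu_n)^{-1}\int_{\Theta(1/\nu_n)}G_n(\cdot\mid\theta)P(\dt\theta)$. Then $\bar G_n(B_n)\to0$ implies $F_0^{(n)}(B_n)\to0$.
\end{assumption}

\begin{remark}\label{rem:clt}
Assumption \ref{ass:cal} holds under two limit conditions (Appendix \ref{app:details}). The first is that $g_n^\circ(\cdot\mid\theta)$ converges in $L^1$, uniformly in $\theta$, to the $N\{0,V(\theta)\}$ density, with $V$ continuous and positive definite. The second is that $\nu_n(S_n-b_0)$ converges in total variation to some absolutely continuous law. The model need not be correctly specified.
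\end{remark}

\begin{theorem}\label{thm:cal}
Let Assumptions \ref{ass:obs}, \ref{ass:smooth} and \ref{ass:mom}--\ref{ass:cal} hold. Let $\wh Q_N$ be an augmented NPE with $\Delta=o(\nu_n^{-\kappa})$ and
\begin{equation}\label{eq:tune}
Nh^d\to\infty,\qquad\nu_n\delta h^{\beta-1}\to0,\qquad\nu_n\epsilon\to0,\qquad N\delta^r(\nu_n\epsilon)^k\to\infty.
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item[(i)] With the supremum taken over all Borel sets,
\[
\E_0^{(n)}\sup_B\E^{(N)}\big|\wh Q_N(B\mid S_n)-\Pi(B\mid S_n)\big|=o(1).
\]
\item[(ii)] For any measurable real functions $\psi_n=\psi_n(\theta,S_n)$,
\[
\E_0^{(N,n)}\sup_{x\in\R}\big|\wh Q_N(\psi_n\le x\mid S_n)-\Pi(\psi_n\le x\mid S_n)\big|=o(1).
\]
\item[(iii)] For every $M_n\to\infty$, $\E_0^{(N,n)}\wh Q_N[\|b_n(\theta)-b_0\|>M_n/\nu_n\mid S_n]=o(1)$.
\item[(iv)] If also $N\delta^d(\nu_n\epsilon)^k\to\infty$, then $\E_0^{(N,n)}\TV\{\wh Q_N(\cdot\mid S_n),\Pi(\cdot\mid S_n)\}=o(1)$.
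\end{enumerate}
\end{theorem}

In part (ii), $\psi_n$ may be an identified quantity magnified by $\nu_n$, or an unidentified one on its original scale. Any Bernstein--von Mises limit for its exact posterior passes to the NPE. If the exact equal-tailed credible intervals have correct asymptotic frequentist coverage at all levels, then so do those of the NPE. Part (iv) gives the conclusion of FKDW's Theorem 2 whenever, as they assume, the exact posterior is asymptotically Gaussian.

\section{The Choice of $N$ and its Implications}\label{sec:choice}

The conditions \eqref{eq:tune} can be met without knowing $r$.

\begin{corollary}\label{cor:budget}
Let Assumptions \ref{ass:obs}, \ref{ass:smooth} and \ref{ass:mom}--\ref{ass:cal} hold, and let $\Delta=o(\nu_n^{-\kappa})$. For any $m\to\infty$ with $m\le N$, take
\[
h=\langle(m/N)^{1/d}\rangle,\qquad\delta=\big\langle\min\{h,(m\nu_nh^{\beta-1})^{-1}\}\big\rangle,\qquad\epsilon=\nu_n^{-1}m^{-1/(2k)}.
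\]
Parts (i)--(iii) of Theorem \ref{thm:cal} hold if $N\ge m(m\nu_n)^{1/a}$, and part (iv) holds if $N\ge m(m\nu_n)^{d/\beta}$. With $m$ diverging slowly enough, it therefore suffices that, respectively,
\[
N/\nu_n^{rd/\{d+r(\beta-1)\}}\to\infty\qquad\text{and}\qquad N/\nu_n^{d/\beta}\to\infty.
\]
\end{corollary}

\subsection{Neither requirement can be lowered}

Fix an integer $1\le r\le\min(d,k)$, and let $\theta_{1:r}$ denote the first $r$ coordinates of $\theta$. Let $\mathcal G$ be the following family of models. The prior is uniform, and
\begin{gather*}
b(\theta)=(\theta_{1:r}+\zeta(\theta),0_{k-r}),\quad\|\zeta\|_\beta\le\frac1{8d},\qquad b_0=(u,0_{k-r}),\quad u\in[1/4,3/4]^r,\\
G_n(\cdot\mid\theta)=N\{b(\theta),\nu_n^{-2}I_k\},\qquad F_0^{(n)}=N(b_0,\nu_n^{-2}I_k).
\end{gather*}
These models are correctly specified, and every sequence of them satisfies Assumptions \ref{ass:obs}--\ref{ass:cal} with common constants (Appendix \ref{app:details}).

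By an estimator we mean any measurable rule, possibly randomized, that maps $N$ independent prior predictive pairs and a value $s$ to a distribution $\wh Q_N(\cdot\mid s)$ on $\Theta$. It may use full knowledge of $\mathcal G$.

\begin{theorem}\label{thm:lower}
For each $\lambda\in(0,1)$ there is $c_\lambda>0$ such that, for all $N\ge1$, all $\nu_n\ge1$ and every estimator,
\[
\sup_{\mathcal G}\E_0^{(N,n)}\wh Q_N\left[\|b(\theta)-b_0\|>c_\lambda(\nu_n^{-1}+N^{-a})\mid S_n\right]\ge1-\lambda.
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} together identify $\nu_n^{-1}+N^{-a}$ as the minimax concentration rate. If $N=o(\nu_n^{1/a})$, every estimator places most of its mass, for some model in $\mathcal G$, where the exact posterior has almost none. The next result treats the second requirement in Corollary \ref{cor:budget}.

\begin{theorem}\label{thm:tv}
Let $N=o(\nu_n^{d/\beta})$. For every sequence of estimators, and for both $s=S_n$ and $s=b_0$,
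\begin{gather*}
\sup_{\mathcal G}\E_0^{(N,n)}\TV\{\wh Q_N(\cdot\mid s),\Pi(\cdot\mid s)\}\to1,\\
\sup_{\mathcal G}\E_0^{(N,n)}\KL\{\Pi(\cdot\mid s)\|\wh Q_N(\cdot\mid s)\}\to\infty.
\end{gather*}
\end{theorem}

\begin{remark}
At $s=b_0$, the last expectation is the quantity that FKDW assume to be at most $\gamma_N^2$. For budgets of order strictly between $\nu_n^{1/a}$ and $\nu_n^{d/\beta}$, no estimator satisfies their assumption throughout $\mathcal G$, and yet Theorem \ref{thm:cal}(i)--(iii) applies. The two facts are consistent because the set $B$ in Theorem \ref{thm:cal}(i) is chosen without seeing the simulations. That result does not cover joint highest-density regions of $\wh Q_N$, which do depend on the simulations.
\end{remark}

\subsection{Dimension and computational efficiency}

Table \ref{tab:budget} compares the budgets when $\nu_n=\sqrt n$. Its first numerical column is the setting that FKDW use to illustrate their Corollary 1, and the second is the example of Section \ref{sec:motiv}.

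\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcccc@{}}\toprule
&&\multicolumn{3}{c}{$(d,k,r,\beta)$}\\
&Exponent&$(5,10,5,10)$&$(12,3,3,5)$&$(20,5,5,4)$\\\midrule
FKDW&$1+(d+k)/(2\beta)$&$7/4$&$5/2$&$33/8$\\
Rejection ABC&$r/2$&$5/2$&$3/2$&$5/2$\\
Posterior density&$d/(2\beta)$&$1/4$&$6/5$&$5/2$\\
Posterior probabilities&$1/(2a)$&$1/4$&$3/4$&$10/7$\\\bottomrule
\end{tabular}
\caption{Exponent of $n$ in the simulation budget, for a mean whose Jacobian has rank $r$. The first row evaluates FKDW's formula, subject to Remark \ref{rem:compare}. The second comes from the acceptance probability at tolerance $n^{-1/2}$. The last two are the sharp thresholds proved here.}
\label{tab:budget}
\end{table}

Additional summaries leave the optimal exponent unchanged, provided they do not change $r$ or $\beta$. Additional unidentified parameters raise it, but never beyond $r/2$. The budget can be of smaller order than $n$ exactly when $a>1/2$. This includes every model with $r\le2$ and $\beta>1$, whatever the number of parameters.

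\section{Discussion}\label{sec:disc}

The number of simulations that NPE needs depends on what is asked of it. The posterior density costs $\nu_n^{d/\beta}$ simulations. Concentration, posterior probabilities and credible intervals cost $\nu_n^{1/a}$, which is smaller whenever the mean is more than Lipschitz and the identified set has positive dimension.

Our upper bounds use a gate or augmented training, and we have not shown that a standard normalizing flow attains the rate without either. We count simulations only, and do not bound the cost of training. The constants depend on $d$ and $k$, so the size of the gain at moderate $n$ remains a numerical question. The tuning uses $\beta$, and adaptation to unknown smoothness is left open. Finally, the lower bounds concern independent draws from the prior, as in one-shot NPE. Designed or sequential simulations may do better.

\begin{thebibliography}{99}\footnotesize
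\bibitem[Alvarez(2023)]{alv23} Alvarez, L. A. F. (2023). Approximate Bayesian computation for partially identified models. MPRA Paper 117339.
\bibitem[Beaumont et~al.(2002)]{bzb02} Beaumont, M. A., W. Zhang, and D. J. Balding (2002). Approximate Bayesian computation in population genetics. \emph{Genetics} 162, 2025--2035.
\bibitem[Chapelle et~al.(2000)]{cwbv00} Chapelle, O., J. Weston, L. Bottou, and V. Vapnik (2000). Vicinal risk minimization. \emph{Advances in Neural Information Processing Systems} 13.
\bibitem[Farahi et~al.(2026)]{frt26} Farahi, A., J. Rose, and P. Torrey (2026). Simulation-based inference via regression projection and batched discrepancies. arXiv:2602.03613.
\bibitem[Frazier et~al.(2024)]{fkdw24} Frazier, D. T., R. Kelly, C. Drovandi, and D. J. Warne (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
\bibitem[Frazier et~al.(2018)]{fmrr18} Frazier, D. T., G. M. Martin, C. P. Robert, and J. Rousseau (2018). Asymptotic properties of approximate Bayesian computation. \emph{Biometrika} 105, 593--607.
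\bibitem[Ghosal et~al.(2000)]{ggv00} Ghosal, S., J. K. Ghosh, and A. W. van der Vaart (2000). Convergence rates of posterior distributions. \emph{Annals of Statistics} 28, 500--531.
\bibitem[Gutenkunst et~al.(2007)]{gut07} Gutenkunst, R. N., J. J. Waterfall, F. P. Casey, K. S. Brown, C. R. Myers, and J. P. Sethna (2007). Universally sloppy parameter sensitivities in systems biology models. \emph{PLoS Computational Biology} 3, e189.
\bibitem[Hornik(1991)]{hor91} Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 251--257.
\bibitem[Hyndman et~al.(1996)]{hbg96} Hyndman, R. J., D. M. Bashtannyk, and G. K. Grunwald (1996). Estimating and visualizing conditional densities. \emph{Journal of Computational and Graphical Statistics} 5, 315--336.
\bibitem[Jetter et~al.(1999)]{jsw99} Jetter, K., J. St\"ockler, and J. D. Ward (1999). Error estimates for scattered data interpolation on spheres. \emph{Mathematics of Computation} 68, 733--747.
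\bibitem[Krieg et~al.(2022)]{kns22} Krieg, D., E. Novak, and M. Sonnleitner (2022). Recovery of Sobolev functions restricted to iid sampling. \emph{Mathematics of Computation} 91, 2715--2738.
\bibitem[Li and Tang(2026)]{lt26} Li, R. and R. Tang (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.
\bibitem[Li and Fearnhead(2018)]{lf18} Li, W. and P. Fearnhead (2018). Convergence of regression-adjusted approximate Bayesian computation. \emph{Biometrika} 105, 301--318.
\bibitem[Marin et~al.(2014)]{mprr14} Marin, J.-M., N. S. Pillai, C. P. Robert, and J. Rousseau (2014). Relevant statistics for Bayesian model choice. \emph{Journal of the Royal Statistical Society B} 76, 833--859.
\bibitem[Meeds and Welling(2015)]{mw15} Meeds, E. and M. Welling (2015). Optimization Monte Carlo: efficient and embarrassingly parallel likelihood-free inference. \emph{Advances in Neural Information Processing Systems} 28.
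\bibitem[Narcowich et~al.(2005)]{nww05} Narcowich, F. J., J. D. Ward, and H. Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Mathematics of Computation} 74, 743--763.
\bibitem[Papamakarios and Murray(2016)]{pm16} Papamakarios, G. and I. Murray (2016). Fast $\varepsilon$-free inference of simulation models with Bayesian conditional density estimation. \emph{Advances in Neural Information Processing Systems} 29.
\bibitem[Pinkus(1999)]{pin99} Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 143--195.
\bibitem[R\"odder et~al.(2025)]{rhe25} R\"odder, A., M. Hentschel, and S. Engelke (2025). Theoretical guarantees for neural estimators in parametric statistics. arXiv:2506.18508.
\bibitem[Tsybakov(2009)]{tsy09} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
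\bibitem[Wieck-Sosa and Shalizi(2026)]{ws26} Wieck-Sosa, M. and C. R. Shalizi (2026). Compressed simulation-based inference: neural posterior estimation for massive data via low-dimensional sketches. arXiv:2611.21286.
\bibitem[Zhai et~al.(2026)]{zpsk26} Zhai, P. S., M. Pachman, P. D. Shipley, and J. Kim (2026). Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850.
\bibitem[Zhang et~al.(2026)]{zlt26} Zhang, J., J. Li, and J. Tang (2026). Simulation-efficient double-flow neural posterior estimation for agent-based models. arXiv:2610.35442.
\end{thebibliography}

\appendix

\section{Further Details on the Assumptions and Network Classes}\label{app:details}

\paragraph{Constant rank.}
Let $b$ and $b_0$ be fixed, with $b$ continuously differentiable on a neighborhood of $\Theta$. Suppose that $\Theta(0)$ meets the interior of $\Theta$, and that the Jacobian has rank $r\ge1$ on a neighborhood of $\Theta(0)$. By the constant rank theorem and compactness, for small $t$ the set $\Theta(t)$ is covered by a fixed finite family of bi-Lipschitz charts $(x,w)\in\R^r\times\R^{d-r}$ in which $\|b-b_0\|\asymp\|x\|$. In each chart, $\Theta(t)\cap A$ has $\|x\|\lesssim t$ and has $w$ in a set of diameter $\lesssim\delta$. Thus $P\{\Theta(t)\cap A\}\lesssim t^r\delta^{d-r}$, while a chart at an interior point gives $v(t)\gtrsim t^r$. For $t$ bounded away from zero, use $P(A)\lesssim\delta^d$.

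Hence $v(t)\asymp\min(t,1)^r$, and Assumption \ref{ass:mass} holds with $\kappa=r$, with constants depending on $b$, provided $\alpha>r$. Changing $b$ uniformly by $o(1/\nu_n)$ does not affect this. The same argument gives $\kappa=r/j$ in the singular case where $\Theta(0)$ is a compact interior submanifold of codimension $r$ and $\|b-b_0\|\asymp\mathrm{dist}\{\theta,\Theta(0)\}^j$.

\paragraph{Remark \ref{rem:clt}.}
Part (i) of Assumption \ref{ass:cal} follows from the $L^1$-continuity of Gaussian densities in their parameters. Under $\bar G_n$, the law of $\nu(S-b_0)$ is within $o(1)$ in total variation of a mixture of laws $N\{\mu,V(\theta)\}$ with $\|\mu\|\le1$. The densities of these mixtures are uniformly bounded below on each compact set. So if $\bar G_n(B_n)\to0$, the part of $\nu(B_n-b_0)$ in any compact set has vanishing Lebesgue measure. Its probability under an absolutely continuous law then vanishes too, which gives part (ii).

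\paragraph{The family $\mathcal G$.}
Write $\theta=(x,w)$ with $x=\theta_{1:r}$. The map $\zeta$ is bounded by $1/8$ and is $(1/8)$-Lipschitz. For each $w$, the contraction $x\mapsto u-\zeta(x,w)$ has a fixed point $x(w)\in[1/8,7/8]^r$, and
\[
\tfrac12\|x-x(w)\|\le\|b(x,w)-b_0\|\le\tfrac32\|x-x(w)\|.
\]
Thus $F_0^{(n)}=G_n(\cdot\mid\theta_0)$ at each $\theta_0=(x(w),w)$. Fubini's theorem gives $v(t)\asymp\min(t,1)^r$ and $P\{\Theta(t)\cap A\}\le\delta^{d-r}\min(4t,1)^r$, uniformly over $\mathcal G$. This proves Assumptions \ref{ass:box} and \ref{ass:mass}. Remark \ref{rem:clt} gives Assumption \ref{ass:cal}, and the others are immediate.

\paragraph{Networks for Theorem \ref{thm:gate}.}
One-hidden-layer $\tanh$ networks approximate any smooth function, together with its derivatives up to any fixed order, uniformly on compact sets \citep[Theorem 4.1]{pin99}. Extend $b$ to $\R^d$ with comparable H\"older norm, mollify it, and apply this result with order $\ell+1$. This gives a network within $\epsilon_n/8$ of $b$, whose H\"older norm is at most a constant $C_1=C_1(C_0,d,\beta)$. The H\"older ball is totally bounded in the uniform norm, so a single finite width gives accuracy $\epsilon_n/4$ for every $b$ in it.

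\paragraph{Networks for Definition \ref{def:aug}.}
Fix the simulations. Since $\wh\jmath$ is bounded and has bounded support, the density $q^\star$ of $Q_N^\star$ has finite training loss. Let $q_l$ be its average in $\theta$ over the cells of $\mathcal A_{2^{-l}}$. The loss of $q_l$ is $-\iint\wh J(\Theta,s)q_l\log q_l$. It tends to the minimal loss by martingale convergence and Fatou's lemma. Mixing $q_l$ with the uniform density, with weight $\lambda$, adds at most $-\log(1-\lambda)$ and makes the log cell probabilities bounded functions of $s$.

One-hidden-layer $\tanh$ networks are dense in $L^1$ of any finite measure \citep{hor91}, and the softmax loss is $2$-Lipschitz in the logits. A network with a softmax output over a fine grid therefore satisfies \eqref{eq:Delta} for any given $\Delta>0$.

\section{Proofs of Technical Results}

\subsection{Lemmas}

Write $\Lip_H$ for the Lipschitz constant on a cube $H\subseteq\Theta$ of side $t$. The Taylor polynomial $T$ of degree $\ell$ of a function $g$, taken at the center of $H$, satisfies
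\begin{equation}\label{eq:taylor}
\sup_H\|g-T\|\le C\|g\|_\beta t^\beta,\qquad\Lip_H(g-T)\le C\|g\|_\beta t^{\beta-1}.
\end{equation}
The first lemma is a sampling inequality of the kind proved by \citet{nww05}, and its proof is the norming set argument of \citet{jsw99}.

\begin{lemma}\label{lem:zeros}
There is an integer $L_0=L_0(d,\beta)$ with the following property. Divide $H\in\mathcal A_h$ into $L_0^d$ equal cubes. If each contains a point at which $\|g\|\le e$, then $\Lip_H(g)\le C(\|g\|_\beta h^{\beta-1}+e/h)$.
\end{lemma}
\begin{proof}
By scaling and equivalence of norms, every polynomial $T$ of degree at most $\ell$ satisfies $\Lip_H(T)\le C'h^{-1}\sup_H\|T\|$, with $C'=C'(d,\beta)$. Take $L_0\ge2C'$ and let $T$ be as in \eqref{eq:taylor}. Each point of $H$ is within $h/L_0$ of one of the given points, so
\[
\sup_H\|T\|\le e+C\|g\|_\beta h^\beta+\tfrac12\sup_H\|T\|.
\]
This bounds $\sup_H\|T\|$, and hence $\Lip_H(T)$. Add the second bound in \eqref{eq:taylor}.
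\end{proof}

The next lemma controls the increments of the pilot regression. For $A\in\mathcal A_\delta$ define
\[
\omega(A)=\sup_{\theta,\theta'\in A}\|(\wh b-b)(\theta)-(\wh b-b)(\theta')\|,\qquad\eta=\delta h^{\beta-1}+\nu^{-1}(Nh^d)^{-1/2}.
\]

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{ass:smooth} and \ref{ass:mom}, if $Nh^d\ge1$ and $\delta\le h$, then $\E\,\omega(A)^\alpha\le C\eta^\alpha$ for every $A\in\mathcal A_\delta$.
\end{lemma}
\begin{proof}
For a dyadic cell $H$ of side $t$, the eigenvalues of $\E\Gamma_H$ lie in $[1/C_0,C_0]$. Each entry of $\Gamma_H$ is an average of $N$ independent variables whose size and variance are at most $Ct^{-d}$. By Bernstein's inequality, $H$ is unstable with probability at most $C\exp(-Nt^d/C)$.

Condition on the pilot parameter values. They determine the stable cell $H\supseteq A$ used for the fit, and we call its side $t\ge h$. Let $\wh T$ be the fitted polynomial and $T$ the Taylor polynomial of $b$ on $H$. For each coordinate, the coefficients of $\wh T-T$ in the basis $X_H$ are
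\[
\Gamma_H^{-1}\frac1{Nt^d}\sum_{\text{pilot }(\theta,S):\,\theta\in H}X_H(\theta)\big[(b-T)(\theta)+\{S-b(\theta)\}\big].
\]
Stability gives $\|\Gamma_H^{-1}\|\le C$, and the first diagonal entry of $\Gamma_H$ shows that the sum has at most $2C_0Nt^d$ terms. By \eqref{eq:taylor}, the terms in $b-T$ contribute at most $Ct^\beta$. The others are independent and centered. By the Marcinkiewicz--Zygmund inequality, their contribution has $L^\alpha$ norm at most $C\nu^{-1}(Nt^d)^{-1/2}$.

Now $\omega(A)\le\delta\{\Lip_H(\wh T-T)+\Lip_H(T-b)\}$ and $\Lip_H(X_H)\le C/t$. The conditional $L^\alpha$ norm of $\omega(A)$ is therefore at most
\[
C\delta t^{\beta-1}+C(\delta/t)\nu^{-1}(Nt^d)^{-1/2}\le C(t/h)^{\beta-1}\eta.
\]
If there is no stable cell, then $\omega(A)\le C\delta$, and the last bound holds with $t=2$. For $j\ge1$, the event $t=2^jh$ requires the cell of side $2^{j-1}h$ containing $A$ to be unstable. Hence
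\[
\E\,\omega(A)^\alpha\le C\eta^\alpha\Big[1+\sum_{j\ge1}2^{j\alpha(\beta-1)}\exp\{-2^{(j-1)d}/C\}\Big]\le C\eta^\alpha.\qedhere
\]
\end{proof}

Put $e_i=\sup_{\theta\in A_i}\|\wh b_i(\theta)-b(\theta)\|$, so that $e_i\le\|S^i-b(\theta^i)\|+\omega(A_i)$. Since the pilot sample is independent of the other pairs, Lemma \ref{lem:pilot} gives
\begin{equation}\label{eq:ei}
\E(e_i^\alpha\mid\theta^i)\le C\rho^\alpha,\qquad\rho=\nu^{-1}+\delta h^{\beta-1}.
\end{equation}
A draw $\tilde\theta\sim P(\cdot\mid A_i)$ has marginal law $P$, and is independent of $e_i$ given $\theta^i$. So \eqref{eq:ei} also holds conditionally on $\tilde\theta$.

\begin{lemma}\label{lem:tail}
Let Assumption \ref{ass:mass} hold. Suppose $\vartheta\sim P$, $e\ge0$ and $\E(e^\alpha\mid\vartheta)\le\sigma^\alpha$. Then, for $t\ge1/\nu$,
\[
\Pr\{t<\|b(\vartheta)-b_0\|\le4e\}\le Cv(t)(\sigma/t)^\alpha.
\]
\end{lemma}
\begin{proof}
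Split the event over the shells $\Theta(2^{j+1}t)\setminus\Theta(2^jt)$, $j\ge0$. By Markov's inequality, shell $j$ contributes at most $v(2^{j+1}t)\{4\sigma/(2^jt)\}^\alpha\le C2^{j(\kappa-\alpha)}v(t)(\sigma/t)^\alpha$. The sum converges because $\kappa<\alpha$.
\end{proof}

The lower bounds use a random member of $\mathcal G$, drawn independently of the design $\theta^1,\dots,\theta^N$. Let $1/h$ be a positive integer and $\mathcal Z=h\mathbb Z^d\cap\Theta$. Fix a smooth function $\chi$ that is supported in $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$. Let $\mu$ be the law of the Gaussian power series
\[
Y(x)=\sum_{j\in\mathbb N_0^d}4^{-|j|}\xi_jx^j,\qquad x\in[-1,1]^d,\qquad\xi_j\stackrel{iid}\sim N(0,I_r),
\]
where $|j|=j_1+\dots+j_d$. Choose $R_0$ so that the event $\mathcal E=\{\sum_j2^{-|j|}\|\xi_j\|\le R_0\}$ has $\mu(\mathcal E)\ge1/2$. Let $Y_z$, $z\in\mathcal Z$, be independent with law $\mu(\cdot\mid\mathcal E)$, and set
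\[
\zeta(\theta)=c_0h^\beta\sum_{z\in\mathcal Z}(\chi Y_z)\{(\theta-z)/h\}.
\]
On $\mathcal E$, the derivatives of $Y$ up to order $\ell+1$ are bounded by a constant. At most $2^d$ summands are nonzero at any point. Derivatives of $\zeta$ of order $l\le\ell+1$ are therefore bounded by $Cc_0h^{\beta-l}$. Treating distances above and below $h$ separately gives $\|\zeta\|_\beta\le Cc_0$. Fix $c_0$, independently of $h$, so that $\|\zeta\|_\beta\le1/(8d)$ and $\sup\|\zeta\|\le h/8$. Finally, draw $u$ independently and uniformly from $[1/4,3/4]^r$.

Let $I_z=\{i:\|\theta^i-z\|\le h\}$ and $y_z=(Y_z\{(\theta^i-z)/h\})_{i\in I_z}$. Let $\mathcal H$ be the $\sigma$-field generated by $u$, the design, all the $y_z$, the Gaussian errors in $S^1,\dots,S^N,S_n$, and the estimator's own randomness. Each $b(\theta^i)$ is $\mathcal H$-measurable, and so are $\wh Q_N(\cdot\mid S_n)$ and $\wh Q_N(\cdot\mid b_0)$. Using a regular conditional law of the model given $\mathcal H$, define
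\[
\Psi_\tau(\theta)=\Pr\{\|b(\theta)-b_0\|\le\tau\mid\mathcal H\}.
\]
For $s\in\{S_n,b_0\}$ and any set $B$ determined by $\mathcal H$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E\,\wh Q_N\{\Theta(\tau)\cap B\mid s\}=\E\int_B\Psi_\tau(\theta)\,\wh Q_N(\dt\theta\mid s),
\end{equation}
where $\E$ now also averages over the model.

\begin{lemma}\label{lem:anti}
There are variables $W_z$, determined by the design and $y_z$, such that $\E(W_z\mid\text{design})\le2$, with $W_z\le2$ if $I_z$ is empty, and the following holds almost surely. For all $\tau>0$, $z\in\mathcal Z$ and $\theta\in\Theta$ with $\|\theta-z\|\le h/2$,
\[
\Psi_\tau(\theta)\le CW_z\Big(\frac\tau{h^\beta}\Big)^r\prod_{i\in I_z}\Big(\frac{5h}{\|\theta-\theta^i\|}\Big)^r.
\]
\end{lemma}
\begin{proof}
Fix the design, and put $x=(\theta-z)/h$ and $x_i=(\theta^i-z)/h$. We may assume $x\ne x_i$ for all $i$. Let $\mu_y$ be the Gaussian conditional law of $Y\sim\mu$ given $(Y(x_i))_{i\in I_z}=y$, and set $W_z=1/\mu_{y_z}(\mathcal E)$. The law of $y_z$ has density $\mu_y(\mathcal E)/\mu(\mathcal E)$ with respect to the corresponding Gaussian marginal. This gives both bounds on $W_z$. Given $\mathcal H$, the $Y_z$ are independent, with laws $\mu_{y_z}(\cdot\mid\mathcal E)\le W_z\mu_{y_z}$.

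Under $\mu_y$, the $r$ coordinates of $Y(x)$ are independent Gaussians with a common standard deviation $\sigma(x)$. We claim that
\begin{equation}\label{eq:sd}
\sigma(x)\ge\prod_{i\in I_z}\frac{\|x-x_i\|}5.
\end{equation}
It suffices to consider one coordinate of $Y$. For each $i\in I_z$, choose an index $l_i$ with $|(x-x_i)_{l_i}|=\|x-x_i\|$. Consider the polynomial
\[
\phi(x')=\prod_{i\in I_z}(x'-x_i)_{l_i}=\sum_j\phi_j(x')^j.
\]
The norm $\sum_j4^{|j|}|\phi_j|$ is submultiplicative, and is at most $5$ for each factor. Hence $Z=\sum_j4^{|j|}\phi_j\xi_j$ has standard deviation at most $5^{|I_z|}$ under $\mu$. Its covariance with $Y(x')$ is $\phi(x')$, which vanishes at every $x_i$, so $Z$ is independent of the conditioning variables. Its variance and its covariance with $Y(x)$ are thus unchanged under $\mu_y$. The Cauchy--Schwarz inequality gives $\sigma(x)\ge|\phi(x)|5^{-|I_z|}$, which is \eqref{eq:sd}.

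Since $\chi(x)=1$, the first $r$ coordinates of $b(\theta)-b_0$ equal $c_0h^\beta Y_z(x)$ plus a vector that is independent of $Y_z$ given $\mathcal H$. Bounding the Gaussian density by its maximum gives $\Psi_\tau(\theta)\le CW_z[\tau/\{h^\beta\sigma(x)\}]^r$. Now apply \eqref{eq:sd}.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:gate}]
Take $L_0$ from Lemma \ref{lem:zeros}. For large $N$ put $h=\langle L_0(C_0\log N/N)^{1/d}\rangle$. Then $\delta\le h$, since $r\le d$, and $\delta h^{\beta-1}\le C(\log N/N)^a$. Consider three events:
\begin{enumerate}
\item[(a)] $\|S_n-b_0\|\le\epsilon$, and $\|S^i-b(\theta^i)\|\le\epsilon/2$ for every $i$;
\item[(b)] every cube of the regular grid of side $h/L_0$ contains some $\theta^i$;
\item[(c)] some cell of $\mathcal A_\delta$ that meets $\Theta(1/\nu)$ contains some $\theta^i$.
\end{enumerate}
Event (a) has probability tending to one by hypothesis. In (b) there are at most $N/\log N$ cubes, each of prior mass at least $\log N/N$, so (b) fails with probability at most $1/\log N$. The cells in (c) have total prior mass at least $\delta^r/C_0^2$, so (c) fails with probability at most $N^{-1/C_0^2}$. Assume that all three occur, and that $1/\nu<\epsilon$.

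Take $f\in\mathcal F$ within $\epsilon/4$ of $b$, and let $D$ be the union of the occupied cells. By (a), every training pair makes both indicators one. The normalizing constant at each $S^i$ is positive because $f$ is continuous. So a gated NPE exists.

Now take any gated NPE. Its set $D$ is exactly the union of the occupied cells, and $g=f-b$ satisfies $\|g(\theta^i)\|\le3\epsilon/2$ for every $i$. By (b) and Lemma \ref{lem:zeros}, $\Lip_H(g)\le C(h^{\beta-1}+\epsilon/h)$ for each $H\in\mathcal A_h$. Every point of $D$ shares a cell of side $\delta\le h$ with some $\theta^i$, and so
\[
\sup_D\|f-b\|\le\bar\rho:=C(\epsilon+\delta h^{\beta-1}).
\]
By (c), $D$ contains a point $\theta^*\in\Theta(1/\nu)$, and $\|S_n-f(\theta^*)\|<2\epsilon+\bar\rho$. Any tolerance of at least $2\epsilon+\bar\rho$ thus gives a positive normalizing constant at $S_n$. The tolerance actually used is therefore at most $4\epsilon+2\bar\rho$. Wherever the density at $S_n$ is positive,
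\[
\|b(\theta)-b_0\|\le\|b(\theta)-f(\theta)\|+\|f(\theta)-S_n\|+\|S_n-b_0\|\le5\epsilon+3\bar\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $s$ with $\|s-b_0\|\le\epsilon/4$, and write $v_0=v(\epsilon/4)$. Define
\[
w_i(B)=P\{\theta\in B:\|\wh b_i(\theta)-s\|\le\epsilon\mid A_i\},
\]
so that $\wh J(B,s)=(2\epsilon)^{-k}N^{-1}\sum_iw_i(B)$.

We first bound the denominator of $Q_N^\star$. Let $u_i=P\{\Theta(\epsilon/4)\mid A_i\}$. These variables are independent with mean $v_0$, and Assumptions \ref{ass:smooth} and \ref{ass:mass} give $0\le u_i\le C\delta^{-r}v_0$. By Chebyshev's inequality,
\[
\Pr\Big(\sum_iu_i<Nv_0/2\Big)\le\frac C{N\delta^r}.
\]
By \eqref{eq:ei}, $\E[u_i1\{e_i>\epsilon/2\}]\le Cv_0(\rho/\epsilon)^\alpha$. Markov's inequality then gives
\[
\Pr\Big(\sum_iu_i1\{e_i>\epsilon/2\}>Nv_0/4\Big)\le C(\rho/\epsilon)^\alpha.
\]
If $e_i\le\epsilon/2$, the triangle inequality shows that $w_i(\Theta)\ge u_i$. The event $\Omega_s=\{\sum_iw_i(\Theta)\ge Nv_0/4\}$ therefore fails with probability at most $C/(N\delta^r)+C(\rho/\epsilon)^\alpha$.

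For the numerator, let $B=\Theta\setminus\Theta(2\epsilon)$. If $\theta\in B\cap A_i$ and $\|\wh b_i(\theta)-s\|\le\epsilon$, then
\[
\|b(\theta)-b_0\|\le e_i+\tfrac54\epsilon\le e_i+\tfrac58\|b(\theta)-b_0\|,
\]
so that $\|b(\theta)-b_0\|\le4e_i$. Lemma \ref{lem:tail}, applied to $\tilde\theta\sim P(\cdot\mid A_i)$, gives
\[
\E\,w_i(B)\le Cv(2\epsilon)(\rho/\epsilon)^\alpha\le Cv_0(\rho/\epsilon)^\alpha.
\]
Hence $\E^{(N)}[Q_N^\star(B\mid s)1_{\Omega_s}]\le C(\rho/\epsilon)^\alpha$. Adding $\Pr(\Omega_s^c)$ and integrating over $s$ proves \eqref{eq:main}. For the stated tuning, $N\delta^r\ge m$, $\nu\epsilon\ge M_n/2$ and $\rho/\epsilon\le Cm^a/M_n$, so each term of \eqref{eq:main} tends to zero.

For the last claim, note that $\Theta(1/\nu)$ is nonempty, so $\|b_0\|\le C_0+1$ and $v(2C_0+1)=1$. Assumption \ref{ass:mass} then gives
\begin{equation}\label{eq:vlow}
v(1/\nu)\ge\nu^{-\kappa}/C.
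\end{equation}
On $\Omega_s$ we thus have $\wh J(\Theta,s)\ge\epsilon^{-k}\nu^{-\kappa}/C$. There the density of $S_n$ at $s$ is at most $C(\nu\epsilon)^k\nu^\kappa\wh J(\Theta,s)$. By \eqref{eq:Delta}, Lemma \ref{lem:pinsker} and Jensen's inequality,
\[
\E_0^{(N,n)}\Big[\TV\{Q_N^\star(\cdot\mid S_n),\wh Q_N(\cdot\mid S_n)\}\,1\{\|S_n-b_0\|\le\epsilon/4\}1_{\Omega_{S_n}}\Big]\le C\{(\nu\epsilon)^k\nu^\kappa\Delta\}^{1/2}.
\]
The probability of the complementary event is already counted in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cal}]
Let $j(\theta,s)$ be the joint density of a simulated pair, and put $J(B,s)=\int_Bj(\theta,s)\dt\theta$. Write $v_n=v(1/\nu)$ and $\mathcal S_R=\{s:\|s-b_0\|\le R/\nu\}$. Suprema over $B$ may be restricted to a countable generating algebra, and so are measurable. By \eqref{eq:tune} we have $\nu\eta\to0$, and also $\delta\to0$ because $\delta^\beta\le\delta h^{\beta-1}$.

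\emph{Step 1: reduction to the prior predictive.} Suppose that functions $0\le D_n\le1$ satisfy
\begin{equation}\label{eq:goal}
\int_{\mathcal S_R}J(\Theta,s)D_n(s)\dt s=o(v_n)\qquad\text{for every fixed }R\ge2.
\end{equation}
The density of $\bar G_n$ is at most $J(\Theta,s)/v_n$, and Assumption \ref{ass:mom} gives $\bar G_n(\mathcal S_R^c)\le C_0(R-1)^{-\alpha}$. Thus $D_n\to0$ in $\bar G_n$-probability. Assumption \ref{ass:cal}(ii) then gives $\E_0^{(n)}D_n(S_n)\to0$.

\emph{Step 2: tails.} Fix $R\ge2$. Let $M\ge2R$ and $\Theta_M=\Theta(M/\nu)$. If $s\in\mathcal S_R$ and $\theta\notin\Theta_M$, then $\|b(\theta)-b_0\|\le2\|s-b(\theta)\|$. For a simulated pair, $\|S-b(\theta)\|$ has $L^\alpha$ norm at most $C/\nu$ given $\theta$. By \eqref{eq:ei} and \eqref{eq:tune}, the same holds for an augmented pair when $n$ is large, since $\|\tilde S-b(\tilde\theta)\|\le e_i+\epsilon$. Lemma \ref{lem:tail} yields
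\begin{equation}\label{eq:tails}
\int_{\mathcal S_R}\big\{J(\Theta_M^c,s)+\E^{(N)}\wh J(\Theta_M^c,s)\big\}\dt s\le Cv(M/\nu)M^{-\alpha}\le CM^{\kappa-\alpha}v_n.
\end{equation}

\emph{Step 3: bias.} Let $\bar\jmath=\E(\wh\jmath\mid\wh b)$, and fix $\theta\in A\in\mathcal A_\delta$. By \eqref{eq:jhat}, $\bar\jmath(\theta,\cdot)/p(\theta)$ is the density of $\wh b_1(\theta)+\epsilon U$ given $\wh b$ and $\theta^1\in A$. We have
\[
\nu\{\wh b_1(\theta)+\epsilon U-b(\theta)\}=\nu\{S^1-b(\theta^1)\}+z,\qquad\|z\|\le\nu\omega(A)+\nu\epsilon,
\]
where $z$ is determined by $(\wh b,\theta^1,U)$. Given these variables, the right side has density $g_n^\circ(\cdot-z\mid\theta^1)$. Therefore
\[
\int|\bar\jmath(\theta,s)-j(\theta,s)|\dt s\le p(\theta)\,\varpi_n\{\delta+\nu\omega(A)+\nu\epsilon\}.
\]
By Lemma \ref{lem:pilot}, Markov's inequality and $\varpi_n\le2$, the last factor has expectation at most $\varpi_n\{\delta+(\nu\eta)^{1/2}+\nu\epsilon\}+C(\nu\eta)^{1/2}$. This is $o(1)$, uniformly in $A$. For fixed $M$ it follows that
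\begin{equation}\label{eq:bias}
\E^{(N)}\int_{\Theta_M}\int|\bar\jmath-j|\,\dt s\,\dt\theta=o\{v(M/\nu)\}=o(v_n).
\end{equation}

\emph{Step 4: variance.} Fix $s$ and $B$. Given $\wh b$, the variables $\int_{B\cap\Theta_M}\varphi_i(\theta,s)\dt\theta$ are independent and identically distributed. By Assumption \ref{ass:mass}, they lie between $0$ and $K=C\epsilon^{-k}\delta^{-r}v(M/\nu)$. Their variance is at most $K$ times their mean, so
\[
\sup_B\E^{(N)}\Big|\int_{B\cap\Theta_M}(\wh\jmath-\bar\jmath)(\theta,s)\dt\theta\Big|\le\Big\{\frac KN\,\E^{(N)}\wh J(\Theta_M,s)\Big\}^{1/2}.
\]
We have $\int\E^{(N)}\wh J(\Theta_M,s)\dt s=v(M/\nu)$, and $\mathcal S_R$ has volume $(2R/\nu)^k$. By the Cauchy--Schwarz inequality, the integral of the last display over $\mathcal S_R$ is at most
\begin{equation}\label{eq:var}
Cv(M/\nu)\Big\{\frac{R^k}{N\delta^r(\nu\epsilon)^k}\Big\}^{1/2}=o(v_n).
\end{equation}
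Combine \eqref{eq:tails}--\eqref{eq:var}, letting $n\to\infty$ and then $M\to\infty$. This gives
\begin{equation}\label{eq:joint}
\int_{\mathcal S_R}\sup_B\E^{(N)}|\wh J(B,s)-J(B,s)|\dt s=o(v_n).
\end{equation}

\emph{Step 5: conclusions.} By the triangle inequality,
\begin{equation}\label{eq:ratio}
\begin{split}
J(\Theta,s)|\wh Q_N(B\mid s)-\Pi(B\mid s)|\le{}&|J(\Theta,s)-\wh J(\Theta,s)|+|\wh J(B,s)-J(B,s)|\\
&+\wh J(\Theta,s)\TV\{\wh Q_N(\cdot\mid s),Q_N^\star(\cdot\mid s)\}.
\end{split}
\end{equation}
Taking $M=2R$ in \eqref{eq:tails} shows that $\int_{\mathcal S_R}\E^{(N)}\wh J(\Theta,s)\dt s=O(v_n)$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:pinsker} and \eqref{eq:Delta}, the last term of \eqref{eq:ratio} has expected integral $O\{(v_n\Delta)^{1/2}\}$ over $\mathcal S_R$. This is $o(v_n)$ by \eqref{eq:vlow}. Together with \eqref{eq:joint}, it gives \eqref{eq:goal} for
\[
D_n(s)=\sup_B\E^{(N)}|\wh Q_N(B\mid s)-\Pi(B\mid s)|,
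\]
and part (i) follows from Step 1.

For part (ii), fix $s$ and an integer $L\ge2$. For $1\le l<L$, let $x_l$ be the $l/L$ quantile of $\psi_n$ under $\Pi(\cdot\mid s)$. By monotonicity, the supremum in (ii) is at most $1/L$ plus the largest error on the sets $\{\psi_n\le x_l\}$ and $\{\psi_n<x_l\}$. These sets do not depend on the simulations, so its expectation under $\E^{(N)}$ is at most $1/L+2LD_n(s)$. Apply part (i) and let $L\to\infty$.

For part (iii), use \eqref{eq:tails} with $M=M_n$. It shows that $\Pi\{\Theta(M_n/\nu)^c\mid s\}$ satisfies \eqref{eq:goal}. The claim thus holds for $\Pi$, and by part (i) it holds for $\wh Q_N$.

For part (iv), repeat Step 4 at each point $(\theta,s)$. Since $\varphi_i\le C\epsilon^{-k}\delta^{-d}$,
\[
\E^{(N)}|\wh\jmath-\bar\jmath|\le\{C\epsilon^{-k}\delta^{-d}N^{-1}\E^{(N)}\wh\jmath\}^{1/2}.
\]
The set $\Theta_M\times\mathcal S_R$ has volume at most $C_0v(M/\nu)(2R/\nu)^k$. The integral over this set is therefore bounded as in \eqref{eq:var}, with $d$ in place of $r$. With \eqref{eq:tails} and \eqref{eq:bias}, this gives \eqref{eq:joint} with the supremum inside the expectation. Take the supremum over $B$ in \eqref{eq:ratio} and conclude as for part (i).
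\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
The tuning gives $Nh^d\ge m$, $\delta\le h$, $\nu\delta h^{\beta-1}\le2/m$ and $(\nu\epsilon)^k=m^{-1/2}$. Since $ra=1+r(\beta-1)/d$,
\[
N\delta^r\ge\min\big\{Nh^r,\,N(m\nu h^{\beta-1})^{-r}\big\}\gtrsim m\min\Big[1,\Big\{\frac{(N/m)^a}{m\nu}\Big\}^r\Big].
\]
If $N\ge m(m\nu)^{1/a}$, then $N\delta^r(\nu\epsilon)^k\gtrsim m^{1/2}$, and \eqref{eq:tune} holds. The same calculation with $d$ in place of $r$, and $\beta/d$ in place of $a$, gives the condition of part (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A sum of two terms is at most twice the larger, so we may treat $\nu^{-1}$ and $N^{-a}$ separately. In each case we give a distribution on $\mathcal G$ under which $\E\,\wh Q_N\{\Theta(\tau)\mid S_n\}\le\lambda$, with $\tau$ at least a constant multiple of the term in question. Let $c\in(0,1/2)$ be a small constant, chosen according to $\lambda$. The constants $C$ below do not depend on $c$.

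\emph{The term $\nu^{-1}$.} Take $\zeta=0$ and $\tau=c/\nu$. Let $u$ be uniform on a cube $\mathcal U\subseteq[1/4,3/4]^r$ of side $1/(2\nu)$, and let $f_u$ be the density of $S_n$. The simulations do not depend on $u$. For each $\theta$, the values $u$ with $\theta\in\Theta(\tau)$ have volume at most $(2\tau)^r$. Hence
\[
\E\,\wh Q_N\{\Theta(\tau)\mid S_n\}\le(2\nu)^r(2\tau)^r\int\sup_{u\in\mathcal U}f_u(s)\dt s\le Cc^r.
\]

\emph{The term $N^{-a}$ when $r<d$.} Use the random model of Lemma \ref{lem:anti}, with
\[
h=1/\lceil N^{1/d}\rceil,\qquad\tau=c\,h^{\beta-1}N^{-1/r}\ge c\,2^{1-\beta}N^{-a}.
\]
Then $Nh^d\le1$, $\tau\le cN^{-1/r}$ and $\tau/h^\beta\le2c$. Let $t_i=\|b(\theta^i)-b_0\|$. Since $u$ is uniform and independent of the design and the $Y_z$,
\begin{equation}\label{eq:ti}
\Pr\{t_i\le t\mid\text{design},(Y_z)\}\le(4t)^r\qquad\text{for all }t>0.
\end{equation}
In particular, $\min_it_i\ge2\tau$ except with probability $(8c)^r$.

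To account for clusters of design points, define
\[
V_i=\Big(\sum_{z:\,i\in I_z}W_z\Big)\prod_{l\ne i}\max\Big\{1,\frac{10h}{\|\theta^l-\theta^i\|}\Big\}^r.
\]
The sum has at most $3^d$ terms, so its mean given the design is at most $2\cdot3^d$. Given $\theta^i$, the factors of the product are independent. Each has mean at most $1+Ch^d$, because $\|x\|^{-r}$ is locally integrable on $\R^d$ when $r<d$. Thus $\E V_i\le C(1+C/N)^N\le C$. The variable $V_i$ is determined by the design and the $Y_z$, so \eqref{eq:ti} gives
\[
\Pr\Big(\max_i\frac{V_i}{Nt_i^r}>c^{-r/2}\Big)\le\sum_{i=1}^N\frac{4^rc^{r/2}\E V_i}N\le Cc^{r/2}.
\]

Work outside these two exceptional events. Take any $\theta$ with $\Psi_\tau(\theta)>0$, and any $z\in\mathcal Z$ within $h/2$ of it. If $I_z$ is empty, Lemma \ref{lem:anti} gives $\Psi_\tau(\theta)\le Cc^r$.

Otherwise, let $i\in I_z$ minimize $\|\theta-\theta^i\|$. The conditional law of $b$ given $\mathcal H$ is carried by $(3/2)$-Lipschitz functions with the known value $b(\theta^i)$. As $\Psi_\tau(\theta)>0$, we must have $t_i\le\tau+\frac32\|\theta-\theta^i\|$, and hence $\|\theta-\theta^i\|\ge t_i/3$. For every other $l\in I_z$, the choice of $i$ gives $\|\theta-\theta^l\|\ge\|\theta^l-\theta^i\|/2$. By Lemma \ref{lem:anti},
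\[
\Psi_\tau(\theta)\le C\Big(\frac\tau{h^\beta}\Big)^r\Big(\frac{15h}{t_i}\Big)^rV_i\le Cc^r\frac{V_i}{Nt_i^r}\le Cc^{r/2}.
\]
So $\Psi_\tau\le Cc^{r/2}$ on all of $\Theta$, except on an event of probability at most $Cc^{r/2}$. By \eqref{eq:fubini}, $\E\,\wh Q_N\{\Theta(\tau)\mid S_n\}\le Cc^{r/2}$.

\emph{The term $N^{-a}$ when $r=d$.} Use the same random model with $h=1/\lceil(N/c)^{1/d}\rceil$ and $\tau=ch^\beta$. Then $\tau\ge2^{-\beta}c^{1+\beta/d}N^{-a}$. Since $\sup\|\zeta\|\le h/8$, the inequality $\Psi_\tau(\theta)>0$ forces $\|\theta-u\|\le h$. Except with probability $N(6h)^d\le6^dc$, no design point is within $3h$ of $u$. In that case $I_z$ is empty for every $z$ within $h/2$ of such a $\theta$, and Lemma \ref{lem:anti} gives $\Psi_\tau\le Cc^d$ on all of $\Theta$. By \eqref{eq:fubini}, $\E\,\wh Q_N\{\Theta(\tau)\mid S_n\}\le Cc$.

In all three cases the bound is below $\lambda$ when $c$ is small enough.
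\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Use the random model of Lemma \ref{lem:anti} with $1/h=\lceil(N^{1/d}\nu^{1/\beta})^{1/2}\rceil$. Since $N=o(\nu^{d/\beta})$, we have $Nh^d\to0$ and $M_n:=(\nu h^\beta)^{1/2}\to\infty$. Put
\[
B_0=\{\theta:\min_i\|\theta-\theta^i\|>2h\},\qquad B=B_0\cap\Theta(M_n/\nu).
\]
If $\theta\in B_0$ and $\|\theta-z\|\le h/2$, then $I_z$ is empty. By Lemma \ref{lem:anti} and \eqref{eq:fubini},
\[
\E\,\wh Q_N(B\mid s)\le C\{M_n/(\nu h^\beta)\}^r=CM_n^{-r}\to0.
\]
The design is independent of the model and of $s$, so $\E\,\Pi(B_0^c\mid s)\le N(4h)^d\to0$. Suppose that $\|s-b_0\|\le R/\nu$ and $M_n\ge2R$. Splitting the Gaussian likelihood over shells gives
\[
\Pi\{\Theta(M_n/\nu)^c\mid s\}\le\frac{\sum_{j\ge0}v(2^{j+1}M_n/\nu)\exp(-4^jM_n^2/8)}{v(1/\nu)\exp\{-k(R+1)^2/2\}}.
\]
For fixed $R$ this tends to zero uniformly over $\mathcal G$, because $v(t)\asymp\min(t,1)^r$. For both choices of $s$, the law of $\nu(s-b_0)$ does not depend on $n$ or on the model. It follows that $\E\,\Pi(B\mid s)\to1$.

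The expected total variation distance, averaged over the random model, therefore tends to one. By Lemma \ref{lem:pinsker} and Jensen's inequality, the averaged Kullback--Leibler divergence is at least $-\log\{2(1-\E\,\TV)\}$, which tends to infinity. Each supremum over $\mathcal G$ is at least the corresponding average.
\end{proof}

\end{document}
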